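\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pmd}{\mathbb{P}_{\mathrm{md}}}
\newcommand{\Pfa}{\mathbb{P}_{\mathrm{fa}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\tilde{\beta}}
\newcommand{\CN}{C/N$_0$}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Integrity Risk of Finite Moving Average Change Detection in Correlated Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integrity risk of a transient change detector is its worst-case probability of missed detection, given that no false alarm came earlier. For the finite moving average (FMA) stopping time and independent samples, it is bounded by the miss probability of a single window. This work asks when that bound survives in stationary Gaussian noise whose spectral density is bounded away from zero. The answer differs among the three multipath metrics proposed for satellite navigation. For a mean change, the bound is valid in the limit of high thresholds if the correlations are absolutely summable. However, for a generic continuous spectrum in the sense of Baire, the risk equals one whatever the size of the change, and such spectra come arbitrarily close to white. For a variance increase, the bound holds for every spectrum up to an explicit ratio of determinants, and it is asymptotically valid if and only if the spectrum has no singular part. For a detector tuned to a joint increase in mean and variance, and for mixtures of positively correlated Gauss--Markov noises, it is asymptotically valid if and only if the correlations are summable.
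\end{abstract}

\section{Introduction}
A Global Navigation Satellite System (GNSS) receiver in a safety-critical application must report a corrupted signal within a prescribed time to alert. Egea-Roca, Seco-Granados, L\'opez-Salcedo and Poor \cite{Egea} treated this task as a transient change detection (TCD) problem. Their finite moving average (FMA) stopping time adds the log-likelihood ratios of the last $m$ samples. They applied it to three multipath metrics: the carrier-to-noise ratio (\CN), the code discriminator output (DLLout) and the slope asymmetry metric (SAM). These undergo a Gaussian change in mean, in variance, and in both, respectively.

The monitor is declared available on the strength of one inequality, $\Pmd\le\beta$. Here $\Pmd$ is the worst-case probability of missed detection conditioned on no earlier alarm, and $\beta$ is the probability that one window of changed samples stays below the threshold. The proof removes the conditioning by using the independence of disjoint windows.

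Receiver metrics, however, pass through tracking loops and contain slow drifts. A long period without alarms then says something about the present noise, and noise that avoids false alarms also tends to hide a threat. Computing $\beta$ with the true covariance does not account for this selection effect. We therefore ask: \emph{for which noise spectra does $\beta$ still bound the integrity risk, and is the answer the same for the three metrics?}

\subsection{Related Literature}
Bounds for FMA and related windowed tests with independent samples are given in \cite{Guepie,Egea,Sokolov}. The recent optimality theory of Tajer and Heydari \cite{Tajer} also requires independence. Detectors for autoregressive moving average noise are designed in \cite{Ellens}. In navigation, uncertain correlation is often handled by an envelope on the spectrum \cite{Langel}, which controls unconditional error variances. We know of no analysis of the conditional risk of the FMA over general spectra.

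The closest mathematical work concerns the persistence of stationary Gaussian processes. Feldheim, Feldheim and Mukherjee \cite{FFM} showed that an infinite spectral density at the origin makes the probability of staying on one side of a level decay subexponentially. They also showed that the singular part of the spectrum does not affect the exponential rate of staying in a symmetric interval. Feldheim, Feldheim and Muirhead \cite{FFMu} described how a field with a spectral singularity at the origin is repelled from a one-sided barrier. These results concern decay rates and macroscopic shapes. The integrity risk depends instead on the conditional law of the few samples just beyond the end of the conditioning interval, uniformly in its length.

\subsection{Contributions}
We assume throughout that the noise is stationary and Gaussian, with spectral density bounded away from zero. There is one contribution for each metric.

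For the \CN{} metric, we bound the risk when the correlations are absolutely summable. We then show that $\Pmd=1$ for a generic continuous positive spectrum. Thus unbounded repulsion can occur at the end of the interval without any spectral singularity. Long memory also gives $\Pmd=1$; this part is a short consequence of subexponential persistence as in \cite{FFM}.

For the DLLout metric, we prove a non-asymptotic bound that needs no decay of the correlations. It is a reverse form of the Gaussian correlation inequality for the events at hand. We also find the exact high-threshold limit of the risk, in which the singular part of the noise disappears.

For the SAM metric, tuned to an increase in mean and variance, we show that $\beta$ is asymptotically valid under absolute summability. For long-memory mixtures of positively correlated Gauss--Markov noises, the conditioning moves the noise mean to the minimizer of the log-likelihood ratio. We compute the limiting risk that results for pure mean shifts.

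Section \ref{sec:back} sets up the model, and Section \ref{sec:stat} states the validity criteria. Section \ref{sec:metrics} gives the results for each metric, Section \ref{sec:num} evaluates them, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Background on transient change detection}\label{sec:back}
\subsection{Signal model: stationary Gaussian noise}
Let $\{X_i\}_{i\in\mathbb Z}$ be a centered stationary Gaussian sequence with unit variance and correlations $\rho_k$. Write its spectral measure as $\nu=\Psi(\omega)\,d\omega/2\pi+\nu_{\rm s}$, with $\nu_{\rm s}$ singular. Our standing assumption is a noise floor:
\begin{equation}\label{eq:floor}
\Psi(\omega)\ge\sigma^2>0\quad\text{for almost every }\omega\in[-\pi,\pi].
\end{equation}
Hence $X$ contains an independent white component of variance $\sigma^2$, and its covariance matrices are $\succeq\sigma^2I$. We also write $X=U+V$, where $U$ and $V$ are independent stationary Gaussian sequences with spectral measures $\Psi\,d\omega/2\pi$ and $\nu_{\rm s}$. Let $s_N^2=\Var(X_1+\dots+X_N)$. We call $X$ a \emph{Gauss--Markov mixture} if $\rho_k=\int_{[0,1)}\varrho^{|k|}\Lambda(d\varrho)$ for a probability measure $\Lambda$. In that case \eqref{eq:floor} holds and $\nu_{\rm s}=0$.

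When a threat appears at time $v$, the standardized metric is
\begin{equation}
x_i=\begin{cases}X_i,&i<v,\\ d+gX_i,&v\le i<v+m,\end{cases}\qquad d\ge0,\quad g\ge1 .
\end{equation}
White noise gives the Gaussian model of \cite{Egea}.

\subsection{Windowed solution: FMA stopping time}
Let $W_k=\{k-m+1,\dots,k\}$, and let $|\cdot|$ be the Euclidean norm. The FMA stopping time $T$ is the first $k\ge m$ at which the log-likelihood ratios in $W_k$, computed with tuning values $(\tilde d,\tilde g)$, add up to at least a threshold. After completing the square, the alarm conditions read
\begin{align}
\text{\CN\ }(g=1):&\quad \textstyle\sum_{i\in W_k}x_i\ge s_mu,\label{eq:cn}\\
\text{DLLout }(d=0):&\quad |x_{W_k}|\ge r,\label{eq:dll}\\
\text{SAM}:&\quad |x_{W_k}+\kappa\one|\ge r,\qquad \kappa=\tilde d/(\tilde g^2-1).\label{eq:sam}
\end{align}
We take $u,r>0$. For the SAM we take $\tilde d>0$ and $\tilde g>1$, so that $\kappa>0$. The performance measures are those of \cite{Guepie,Egea}:
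\begin{equation}
\Pfa=\sup_{l\ge1}\Pb_\infty(l\le T<l+m_\alpha),\qquad
\Pmd=\sup_{v\ge1}\Pb_v(T\ge v+m\mid T\ge v).
\end{equation}
Finally, $\beta$ is the unconditional probability, under the true covariance, that the window $W_{v+m-1}$ does not meet the alarm condition. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\section{Statistical Performance of the FMA Stopping Time in Correlated Noise}\label{sec:stat}
Correlation does little harm to the false alarm guarantee. If one window gives a false alarm with probability $p_0$, then $\Pfa\le m_\alpha p_0$ for any stationary noise. This agrees to first order with the bound $1-(1-p_0)^{m_\alpha}$ of \cite{Egea}.

For missed detections, fix $m$, the noise and the tuning. We say that $\beta$ is \emph{asymptotically valid} if
\begin{equation}
\limsup\ \sup_{d,g}\,(\Pmd-\beta)\le0
\end{equation}
as the threshold tends to infinity. The supremum runs over the changes allowed for the metric.

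\begin{theorem}\label{th:main}
Assume \eqref{eq:floor}.
\begin{enumerate}
\item[(a)] For the \CN{} metric with all $\rho_k\ge0$, $\beta$ is asymptotically valid if and only if $\sum_k\rho_k<\infty$. Otherwise $\Pmd=1$.
\item[(b)] For the DLLout metric, $\beta$ is asymptotically valid if and only if $\nu_{\rm s}=0$.
\item[(c)] For the SAM metric and a Gauss--Markov mixture, $\beta$ is asymptotically valid if and only if $\sum_k\rho_k<\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use the results of the next section. Part (a) follows from Theorem \ref{th:cn}, since $s_N^2/N\to\sum_{k\in\mathbb Z}\rho_k$ for nonnegative correlations. Part (c) follows from Theorem \ref{th:sam}. If $\nu_{\rm s}=0$, then $U=X$ and Theorem \ref{th:dll}(b) gives validity. If $\nu_{\rm s}\neq0$, then $\E|U_{W_m}|^2<\E|X_{W_m}|^2$, so $\Pb(|U_{W_m}|<t)>\Pb(|X_{W_m}|<t)$ for some $t>0$. Theorem \ref{th:dll}(b) with $g=r/t$ then shows that validity fails.
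\end{IEEEproof}

The conditional miss probability at time $v$ is always at most $\beta/\Pb_\infty(T\ge v)$. Large violations of the bound therefore occur only after runs that seldom pass without a false alarm. Our negative results concern what can be certified under the worst-case criterion, and the change times involved may be extremely large.

\section{Signal Integrity Metrics}\label{sec:metrics}
\subsection{\CN{} metric (Gaussian mean change)}
Let $Y_k=s_m^{-1}\sum_{i\in W_k}X_i$ and $R_k=\Cov(Y_0,Y_k)$. Let $\mathcal C$ be the set of even, continuous, strictly positive spectral densities of unit variance, with the uniform norm. It is an open subset of a complete metric space, so Baire's theorem applies to it.

\begin{theorem}\label{th:cn}
Assume \eqref{eq:floor} and consider the test \eqref{eq:cn}.
\begin{enumerate}
\item[(a)] Suppose that $\sum_k|\rho_k|<\infty$. There is a finite $\delta(u)$, independent of $d$ and tending to $0$ as $u\to\infty$, such that for every $\bt\in(0,1)$,
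\begin{equation}\label{eq:avail}
\Phi^{-1}(\beta)+\frac{\delta(u)}{1-\bt}\le\Phi^{-1}(\bt)\quad\Longrightarrow\quad\Pmd\le\bt .
\end{equation}
In particular, $\beta$ is asymptotically valid. If all $\rho_k\ge0$, one may take
\begin{equation}\label{eq:delta}
\delta(u)=\frac{\phi(u)}{\Phi(u)}\sum_{k\ge m}R_k .
\end{equation}
\item[(b)] If $\sup_Ns_N^2/N=\infty$, then $\Pmd=1$ for all $m$, $u$ and $d$.
\item[(c)] There is a dense $G_\delta$ subset of $\mathcal C$ such that, for $\Psi$ in this subset and $\nu_{\rm s}=0$, $\Pmd=1$ for all $m$, $u$ and $d$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:cn}. \end{IEEEproof}

By (c), an envelope $1-\eta\le\Psi\le1+\eta$ certifies no risk below one, however small $\eta>0$ is. The mechanism is the one behind continuous functions with divergent Fourier series. Each silent window pushes the present noise down in proportion to its correlation with that noise. The total push resembles a partial sum of the Fourier series of $\Psi$ at the origin, and such sums can be unbounded.

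\subsection{DLLout metric (Gaussian variance change)}
Let $\Sigma_m$ be the covariance matrix of $m$ consecutive samples of $X$. Let $\Sigma_m^\epsilon$ be the corresponding matrix for the spectral density $\Psi/(1+\epsilon\Psi)$.

\begin{theorem}\label{th:dll}
Assume \eqref{eq:floor} and consider the test \eqref{eq:dll}.
\begin{enumerate}
\item[(a)] Let $0<\eta<r$ and $p<1$ satisfy $m\,\Pb(|X_{W_m}|>r-\eta)\le p$, and put
\begin{equation}\label{eq:eps}
\epsilon=\Big(\frac1{\sigma^2}+\frac4{\eta^2}\Big)\frac{p}{(1-p)^2}.
\end{equation}
Then, for every $g\ge1$,
\begin{equation}\label{eq:det}
\Pmd\le\beta\,\frac{\det\Sigma_m}{\det\Sigma_m^\epsilon}.
\end{equation}
\item[(b)] As $r\to\infty$,
\begin{equation}
\sup_{g\ge1}\big|\Pmd-\Pb(g|U_{W_m}|<r)\big|\to0 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:dll}. \end{IEEEproof}

If $\nu_{\rm s}=0$, we may take $\eta=1$ and let $\epsilon\to0$ as $r\to\infty$. Then \eqref{eq:det} gives $\Pmd\le(1+o(1))\beta$ uniformly in $g$. This relative error bound holds however long the memory is, and it covers every spectrum in Theorem \ref{th:cn}(c).

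\subsection{SAM metric (general Gaussian change)}
\begin{theorem}\label{th:sam}
Assume \eqref{eq:floor} and consider the test \eqref{eq:sam}.
\begin{enumerate}
\item[(a)] If $\sum_k|\rho_k|<\infty$, then $\beta$ is asymptotically valid.
\item[(b)] Let $X$ be a Gauss--Markov mixture with $\sum_k\rho_k=\infty$. For every $r$ and $0\le i<m$, $\E(X_{v+i}\mid T\ge v)\to-\kappa$ as $v\to\infty$. Moreover, fix $z\in\mathbb R$ and take $g=1$, $d=r/\sqrt m-\kappa-zs_m/m$. Then, as $r\to\infty$,
\begin{equation}\label{eq:samlim}
\beta\to\Phi(z),\qquad \Pmd\to\Phi(z+m\kappa/s_m).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:sam}. \end{IEEEproof}

\section{Numerical Results}\label{sec:num}
The figures below are evaluations of the formulas above, with $m=6$ and $m_\alpha=60$. We use two noises that are $99\%$ white. For $k\neq0$, noise A has $\rho_k=0.01(1-1/\tau)^{|k|}$ and noise B has $\rho_k=0.01/(|k|+1)$. Both are Gauss--Markov mixtures.

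\textbf{CASE 1: \CN{} metric}\\
The threshold $u=3.59$ gives $\Pfa\le10^{-2}$. For noise A, \eqref{eq:delta} gives $\delta\le3.9\cdot10^{-5}\,\tau$. If $\beta=10^{-3}$ and the allowed risk is $\bt=10^{-2}$, then \eqref{eq:avail} certifies availability for $\tau\le1.9\cdot10^4$ samples. This is about five hours at 1~Hz. For noise B, $\Pmd=1$, so the monitor is never available.

\textbf{CASE 2: DLLout metric}\\
For noise B we may take $\sigma^2=0.99$, and $\Sigma_m\preceq1.02\,I$. The threshold $r=6$ gives $\Pfa\le2.3\cdot10^{-4}$. With $\eta=0.4$ we obtain $\epsilon\le4.5\cdot10^{-3}$. The ratio in \eqref{eq:det} is at most $(\sigma^{-2}+\epsilon)^m$, so $\Pmd\le1.1\,\beta$ for every $g$.

\textbf{CASE 3: SAM metric}\\
The tuning used in \cite{Egea} gives $\kappa=3.79$, and $m\kappa/s_m=9.2$ for noise B. In the high-threshold limit \eqref{eq:samlim}, a mean shift with $\beta\to10^{-5}$ has a limiting risk above $1-10^{-6}$.

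\section{Conclusions}\label{sec:conc}
We have studied the single-window bound on the integrity risk of the FMA in stationary Gaussian noise with a floor. The three metrics, which share one bound under independence, separate once the samples are correlated. The variance detector tolerates any absolutely continuous spectrum at high thresholds. The joint detector acquires a bias of known size in long-memory Gauss--Markov mixtures. The mean detector can be certified from summability of the correlations, but not from uniform closeness of the spectrum to white. Spectra without a floor, and the SAM under general long memory, are not covered here.

\appendices
\section{Notation and Auxiliary Results}\label{app:aux}
If $v\le m$, the conditioning in $\Pmd$ is void and the miss probability is at most $\beta$. Otherwise put $n=v-1\ge m$ and shift time so that the change starts at $0$. The \emph{past} is $\{-n,\dots,-1\}$, the last window is $W=\{0,\dots,m-1\}$, and $J$ is the set of $k$ such that $W_k$ lies in the past. Let $L_n$ be the convex event that no window $W_k$, $k\in J$, gives an alarm. We write $\Pb^n,\E^n,\Var^n$ for conditioning on $L_n$. A miss means that $W_0,\dots,W_{m-1}=W$ are all silent. The letter $\zeta$ denotes a standard normal variable.

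We use the following known facts for jointly Gaussian variables.
\begin{enumerate}
\item[(F1)] If $L$ is a convex event, then $y\mapsto\Pb(L\mid Y=y)$ is log-concave \cite{Prekopa}.
\item[(F2)] Conditioning on a convex event does not increase the variance of a linear functional \cite{BL}.
\item[(F3)] In the centered case, symmetric convex events are nonnegatively correlated \cite{Royen}. Adding an independent vector does not increase the probability of such an event \cite{Anderson}.
\end{enumerate}
We also use the one-dimensional contraction theorem \cite{Caffarelli}.
\begin{enumerate}
\item[(F4)] A real variable $Y$ with a log-concave density relative to $\mathcal N(0,1)$ can be written as $\zeta-D(\zeta)$, with both $D(x)$ and $x-D(x)$ nondecreasing. Since then $\Cov(Y,D(\zeta))\ge0$, we have $\Var D(\zeta)\le1-\Var Y$.
\end{enumerate}

The first lemma is a Cram\'er--Rao type inequality adapted to hard constraints.

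\begin{lemma}\label{lem:low}
Let $Z=G+G'$ be a finite random vector, where $G\sim\mathcal N(0,\Gamma)$, $\Gamma\succeq\sigma^2I$, and $G'$ is independent of $G$. Let $L=\{|Z_A|<r\text{ for all }A\in\mathcal A\}$, where each index lies in at most $m$ of the sets $A$. Suppose that $0<\eta<r$ and that $m\,\Pb(|Z_A|>r-\eta\mid L)\le p<1$ for all $A$. Then, with $\epsilon$ as in \eqref{eq:eps} and the subscript $L$ denoting conditioning,
\begin{equation}
\E_L\Var_L(a^TG\mid G')\ge a^T(\Gamma^{-1}+\epsilon I)^{-1}a\quad\text{for all }a.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $M_i(z)=\max_{A\ni i}|z_A|$, with $M_i=0$ if no $A$ contains $i$. This function is 1-Lipschitz. By mollifying a ramp in $M_i$, we get a smooth $\chi_i$ with values in $[0,1]$ and $|\nabla\chi_i|\le2/\eta$, equal to $1$ near $\{M_i\le r-\eta\}$ and to $0$ near $\{M_i\ge r\}$. Evaluated at $Z$, it satisfies
\begin{equation}\label{eq:chi}
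\E_L\chi_i\ge1-p,\qquad\Var_L\chi_i\le p,\qquad\E_L|\nabla\chi_i|^2\le4p/\eta^2 .
\end{equation}
Let $F$ be smooth, with polynomially bounded derivatives, and vanish near $\{M_i\ge r\}$. Integration by parts in $G_i$ then has no boundary term, so
\begin{equation}\label{eq:ibp}
\E_L[F\,(\Gamma^{-1}G)_i\mid G']=\E_L[\partial_iF\mid G'] .
\end{equation}
Put $b=(\Gamma^{-1}+\epsilon I)^{-1}a$, $w_i=b_i\chi_i/\E_L\chi_i$ and $H=w^T\Gamma^{-1}G-\sum_i\partial_iw_i$. By \eqref{eq:ibp}, $\E_L[H\mid G']=0$ and $\E_L[Ha^TG]=a^Tb$. Applying \eqref{eq:ibp} to $F=w_iH$, and then to $F=w_j\partial_jw_i$, gives
\begin{align}
\E_LH^2&=\E_L[w^T\Gamma^{-1}w]+\sum_{i,j}\E_L[\partial_iw_j\,\partial_jw_i]\nonumber\\
&\le b^T\Gamma^{-1}b+\sigma^{-2}\sum_i\Var_Lw_i+\sum_i\E_L|\nabla w_i|^2\le b^T(\Gamma^{-1}+\epsilon I)b=a^Tb .
\end{align}
The Cauchy--Schwarz inequality for $H$ and $a^TG-\E_L[a^TG\mid G']$ completes the proof.
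\end{IEEEproof}

Suppose that $\Gamma$ is the covariance of finitely many samples of $X$ or of $U$, and let $\hat a(\omega)=\sum_ka_ke^{\mathrm ik\omega}$. Minimizing at each frequency separately gives
\begin{equation}\label{eq:toep}
a^T(\Gamma^{-1}+\epsilon I)^{-1}a=\min_b\Big[(a-b)^T\Gamma(a-b)+\frac{|b|^2}{\epsilon}\Big]\ge\int|\hat a|^2\frac{\Psi}{1+\epsilon\Psi}\frac{d\omega}{2\pi}.
\end{equation}

\begin{lemma}\label{lem:limit}
Consider \eqref{eq:dll} or \eqref{eq:sam}. Let $r\to\infty$ with $n=n(r)$ arbitrary, and suppose that $\max_{-n\le i<m}|\E^nX_i|$ stays bounded. Then the pair $(U_W-\E^nU_W,\,V_W-\E^nV_W)$ is tight under $\Pb^n$. In every limit law its two components are independent, and the first has the unconditional law of $U_W$.
\end{lemma}
\begin{IEEEproof}
Tightness follows from (F2). Restrict $U$ and $V$ to $\{-n,\dots,m-1\}$, and set $\kappa=0$ for \eqref{eq:dll}. By (F2) and Markov's inequality, Lemma \ref{lem:low} applies to $G=U$ and $G'=V+\kappa\one$, with $\eta=1$ and $p=O(r^{-2})$.

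Let $Y=a^TU_W$ have unit variance. By \eqref{eq:toep} and monotone convergence, $\E^n\Var^n(Y\mid V)\ge1-o(1)$. Since $\Var^nY\le1$, also $\Var^n\E^n(Y\mid V)=o(1)$. Now apply (F1) and (F4) conditionally on $V$. They show that $Y-\E^nY$ is within $o(1)$, in mean square, of a standard normal variable independent of $V$. Hence the joint characteristic function factorizes in the limit as claimed.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:cn}}\label{app:cn}
For $k\in J$, let
\begin{equation}\label{eq:lam}
\lambda_k=\phi(u)\,\Pb(Y_j<u\text{ for all }j\in J\setminus\{k\}\mid Y_k=u)/\Pb(L_n),
\end{equation}
and let $\lambda_k=0$ for other $k$. This is the $\Pb^n$-density of $Y_k$ at its endpoint $u$. For any linear functional $G$ of $X$, Gaussian integration by parts gives the formula of Tallis \cite{Tallis}:
\begin{equation}\label{eq:tallis}
\E^nG=-\sum_k\Cov(G,Y_k)\lambda_k .
\end{equation}
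By (F1), $u-Y_k$ has a log-concave density on $[0,\infty)$ with value $\lambda_k$ at $0$. This density lies first above and then below $\lambda_ke^{-\lambda_kx}$, so its mean is at most $1/\lambda_k$. Together with \eqref{eq:tallis}, this yields
\begin{equation}\label{eq:press}
\lambda_k\big(u+(R*\lambda)_k\big)\le1\quad\text{for all }k,
\end{equation}
where $*$ denotes convolution.

\begin{lemma}\label{lem:press}
Assume \eqref{eq:floor} and $\sum_k|\rho_k|<\infty$. There is a constant $C$, depending only on $\rho$ and $m$, such that every finitely supported sequence $\lambda\ge0$ with $\lambda_k(R*\lambda)_k\le1$ for all $k$ satisfies $\max_k\lambda_k\le C$.
\end{lemma}
\begin{IEEEproof}
For finitely supported $y\ge0$, \eqref{eq:floor} gives $\sum_{j,k}R_{j-k}y_jy_k\ge c|y|^2$ with $c=m\sigma^2/s_m^2$. By dominated convergence, there is $\theta>0$ with $\sum_k|R_k|\min(2,e^{\theta|k|}-1)\le c/2$. Let $M=\sup_i\sum_je^{-2\theta|j-i|}\lambda_j^2$, which is finite. Fix $i$ and put $w_j=e^{-\theta|j-i|}$.

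By Cauchy--Schwarz, both $\sum_jw_j^2\lambda_j\lambda_{j+k}$ and $\sum_jw_jw_{j+k}\lambda_j\lambda_{j+k}$ are at most $M$. Since $|w_j/w_{j+k}-1|\le e^{\theta|k|}-1$, they differ by at most $M\min(2,e^{\theta|k|}-1)$. Therefore
\[
c\sum_jw_j^2\lambda_j^2\le\sum_{j,k}R_kw_jw_{j+k}\lambda_j\lambda_{j+k}\le\sum_jw_j^2\lambda_j(R*\lambda)_j+\frac{cM}2\le\coth\theta+\frac{cM}2 .
\]
Taking the supremum over $i$ gives $\max_k\lambda_k^2\le M\le(2/c)\coth\theta$.
\end{IEEEproof}

\subsection{Summable correlations}
By \eqref{eq:press} and Lemma \ref{lem:press}, $\lambda_k\le C$ for all $n$, $k$ and $u$. Using \eqref{eq:press} again, $\lambda_k\le1/(u-C\sum_j|R_j|)$ for large $u$. Hence $\delta(u)=\sup_{n,k}\lambda_k\cdot\sum_{j\ge m}|R_j|$ is finite and tends to $0$. If $\rho\ge0$, the conditional probability in \eqref{eq:lam} is nonincreasing in the value of $Y_k$. Then $\lambda_k\le\phi(u)/\Phi(u)$, which justifies \eqref{eq:delta}.

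Let $Y=Y_{m-1}$. The last window is silent exactly when $Y<\Phi^{-1}(\beta)$. The function $q(y)=\Pb(L_n\mid Y=y)/\Pb(L_n)$ is smooth, positive and log-concave, so $\psi=-q'/q$ is nondecreasing. Given $Y=y$, the mean of $Y_k$ is $R_{m-1-k}\,y$. Differentiation thus gives $-q'=\sum_{k\in J}R_{m-1-k}\,q_k$, where $q_k\ge0$ is the derivative of the numerator with respect to the $k$-th threshold, divided by $\Pb(L_n)$. Since $\int q_k\phi=\lambda_k$, we get $\E^n\psi^+(Y)\le\delta(u)$.

Let $\tilde Y$ have density proportional to $\phi(y)\exp(-\int_0^y\psi^+)$. The relevant likelihood ratios are monotone, so $\tilde Y$ is stochastically smaller than $\zeta$, and also than $Y$ under $\Pb^n$. By (F4), $\tilde Y=\zeta-D(\zeta)$ with $D$ nonnegative and nondecreasing. Integration by parts gives
\[
\E D(\zeta)=-\E\tilde Y=\E\psi^+(\tilde Y)\le\E^n\psi^+(Y)\le\delta(u).
\]
Hence $D(x)\le\delta(u)/(1-\Phi(x))$. The $\bt$-quantile of $\tilde Y$, and so that of $Y$, is therefore at least $\Phi^{-1}(\bt)-\delta(u)/(1-\bt)$. This proves \eqref{eq:avail}.

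If $\beta\le1-2\sqrt\delta$, then $\bt=\beta+\sqrt\delta$ satisfies the premise of \eqref{eq:avail}, because $(\Phi^{-1})'\ge1$. So $\Pmd\le\beta+2\sqrt\delta$ in all cases, and $\beta$ is asymptotically valid.

\subsection{Long memory}
Let $\nu_n=\nu([-1/n,1/n])$. The ratio $s_N^2/N$ is the $\nu$-integral of the Fej\'er kernel, which is at most $\min\{N,\pi^2/(N\omega^2)\}$. If $n\nu_n$ were bounded, this integral would be bounded too. So $n\nu_n\to\infty$ along a subsequence.

For $i$ in the past, put $\theta_i=\nu_n^{-1}\int_{|\omega|\le1/n}\cos(i\omega)\,d\nu\ge1/2$. By Cauchy--Schwarz, $\theta^T\Sigma^{-1}\theta\le1/\nu_n$, where $\Sigma$ is the covariance of the past. For $b>0$, a change of mean, Jensen's inequality and (F3) give
\[
\Pb(L_n)\ge\Pb(|X_i+2b\theta_i|<b\text{ for all past }i)\ge e^{-2b^2/\nu_n}(2\Phi(b)-1)^n .
\]
Since $b$ is arbitrary, $\limsup_nn^{-1}\log\Pb(L_n)=0$. It follows that $\sup_n\Pb(L_{n+m})/\Pb(L_n)=1$.

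Let $a_n(d)$ be the $\Pb^n$-probability of detecting a change of size $d$. By stationarity, we have just shown that $\inf_na_n(0)=0$. The change amounts to a shift of the white components of $X_W$, which are independent of all other variables. The likelihood ratio of this shift has second moment $e^{md^2/\sigma^2}$. Hence $a_n(d)^2\le e^{md^2/\sigma^2}a_n(0)$, and $\Pmd=1$.

\subsection{Generic continuous spectra}
For integers $m,K\ge1$, let $O_{m,K}$ be the set of $\Psi\in\mathcal C$ for which some $n$ satisfies
\[
\Pb^n(X_i<-K\text{ for all }|i|<m)>1-1/K\quad\text{for all }u\in[0,K].
\]
This probability is jointly continuous in $(\Psi,u)$, so $O_{m,K}$ is open. The event shown forces a miss when $d\le K$. Hence $\Pmd=1$ for all $m,u,d$ on the intersection of these sets. By Baire's theorem, it suffices to prove that each $O_{m,K}$ is dense.

Fix a trigonometric polynomial $\Psi^0\in\mathcal C$, with correlations $\rho^0$ and window correlations $R^0$. Such polynomials are dense in $\mathcal C$. Let $0<c\le\min\Psi^0/16$ and $N=n+m$. We add a Fej\'er polynomial \cite[Ch.~VIII]{Zygmund}:
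\[
\Psi(\omega)=\Psi^0(\omega)+4c\sin(N\omega)\sum_{l=1}^n\frac{\sin l\omega}{l}.
\]
The sum is at most $2$ in modulus. So $\Psi\in\mathcal C$, $\|\Psi-\Psi^0\|_\infty\le8c$, and \eqref{eq:floor} holds with $\sigma^2=\min\Psi^0/2$. We show that $\Psi\in O_{m,K}$ for large $n$. Below, $C$ denotes constants that do not depend on $n$ or on $u\in[0,K]$.

Only lags $|k|<N$ occur among the samples $-n,\dots,m-1$. For these lags,
\[
\rho_k=\rho_k^0+e_k,\qquad e_k=\begin{cases}0,&|k|<m,\\ c/(N-|k|),&m\le|k|<N.\end{cases}
\]
Thus $s_m$ is unchanged, and $R_{j-k}\ge R^0_{j-k}$ for $j,k\in J$. By \eqref{eq:press}, Lemma \ref{lem:press} applies with $R^0$ and gives $\lambda_k\le C$. Put $\mu_j=s_m^{-1}\sum_{k:\,j\in W_k}\lambda_k\le C$. By \eqref{eq:tallis},
\[
\Big|\E^nX_i+\sum_je_{i-j}\mu_j\Big|\le C,\qquad -n\le i<m .
\]
Time reversal of the past preserves its law under $\Pb^n$. We may therefore define
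\[
t=\sum_{l=1}^n\frac{\mu_{l-n-1}}l=\sum_{l=1}^n\frac{\mu_{-l}}l .
\]
If $i$ is in the past, then $e_{i-j}\le c/l$ both for $j=l-n-1<i$ and for $j=-l>i$. If $|i|<m$ and $j=l-n-1\le i-m$, then $e_{i-j}=c/(l+m-1-i)\ge c/(2ml)$. The last condition excludes fewer than $2m$ past indices $j$. Consequently,
\begin{equation}\label{eq:two}
-\E^nX_i\le2ct+C\quad(i\text{ in the past}),\qquad -\E^nX_i\ge\frac{ct}{2m}-C\quad(|i|<m).
\end{equation}

We next bound $\mu_j$ from below for $j$ in the past. Let $Q$ be the inverse covariance of the past. Under $\Pb^n$ and given the other past samples, $X_j$ is $\mathcal N(y,\tau^2)$ conditioned to lie below some level $b$. Here $\tau^2=1/Q_{jj}\in[\sigma^2,1]$ and $(QX)_j=(X_j-y)/\tau^2$. By \eqref{eq:tallis},
\[
\mu_j=-\E^n(QX)_j=\frac1\tau\,\E^n\Big[\frac{\phi}{\Phi}\Big(\frac{b-y}\tau\Big)\Big].
\]
The quantity $(b-y)^+$ is at most the conditional mean of $b-X_j$. Also $b-X_j\le s_m(u-Y_k)$ for any $k\in J$ with $j\in W_k$. So \eqref{eq:two} gives $\E^n(b-y)^+\le C(1+t)$. Since $\phi/\Phi$ is decreasing and exceeds $\phi$, Markov's inequality yields $\mu_j\ge\frac12\phi(C(1+t))$. Substituting this in the definition of $t$, we get
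\[
t\ge\tfrac12\,\phi\big(C(1+t)\big)\log n .
\]
Hence $t\to\infty$ as $n\to\infty$, uniformly in $u\in[0,K]$. By \eqref{eq:two}, $\E^nX_i\to-\infty$ for $|i|<m$, while $\Var^nX_i\le1$ by (F2). Chebyshev's inequality gives $\Psi\in O_{m,K}$ for large $n$. As $c$ can be arbitrarily small, $O_{m,K}$ is dense.

\section{Proof of Theorem \ref{th:dll}}\label{app:dll}
Here $L_n$ is symmetric, so all means under $\Pb^n$ vanish.

\subsection{The determinant bound}
\begin{lemma}\label{lem:one}
If $q$ is even and log-concave with $\E q(\zeta)=1$, then $q(0)\,\E[\zeta^2q(\zeta)]\le1$.
\end{lemma}
\begin{IEEEproof}
Let $A(t)=\E e^{-t|\zeta|}$. Since $q(0)\ge1$, there is $t\ge0$ with $q(0)A(t)=1$. On $x>0$, the difference $q(x)-q(0)e^{-tx}$ is first nonnegative and then nonpositive, and its Gaussian integral is zero. Hence $\E[\zeta^2q(\zeta)]\le q(0)A''(t)$. The function $A$ is a multiple of Mills' ratio. So $A''=A+tA'$, and $1/A$ is convex \cite{Sampford}. Therefore $q(0)^2A''=A''/A^2=1/A-t(1/A)'\le1/A(0)=1$.
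\end{IEEEproof}

The function $q(x)=\Pb(L_n\mid X_W=x)/\Pb(L_n)$ is even and log-concave, so it is largest at $0$. Thus $\Pb^n(g|X_W|<r)\le q(0)\beta$.

For $0\le j<m$, let $\Pb_{(j)}$ be the Gaussian law given $X_0=\dots=X_{j-1}=0$. Telescoping and applying Lemma \ref{lem:one} to each factor, we obtain
\begin{equation}\label{eq:tele}
q(0)=\prod_{j=0}^{m-1}\frac{\Pb_{(j)}(L_n\mid X_j=0)}{\Pb_{(j)}(L_n)}\le\prod_{j=0}^{m-1}\frac{\Var_{(j)}X_j}{\Var_{(j)}(X_j\mid L_n)} .
\end{equation}
The numerators on the right multiply to $\det\Sigma_m$.

Let $Q$ be the inverse covariance of $X_{-n},\dots,X_{m-1}$. Under $\Pb_{(j)}$, the inverse covariance of the free coordinates is a principal submatrix $Q_j\preceq\sigma^{-2}I$ of $Q$. The two parts of (F3) give, for $k\in J$,
\[
\Pb_{(j)}(|X_{W_k}|>r-\eta\mid L_n)\le\Pb_{(j)}(|X_{W_k}|>r-\eta)\le\Pb(|X_{W_k}|>r-\eta)\le p/m .
\]
By Lemma \ref{lem:low} with $G'=0$, the $j$-th denominator in \eqref{eq:tele} is at least the diagonal entry of $(Q_j+\epsilon I)^{-1}$ at coordinate $j$. That entry is the variance of coordinate $j$ given coordinates $0,\dots,j-1$ under $\mathcal N(0,(Q+\epsilon I)^{-1})$. The product of these entries is the determinant of the $W$-block of $(Q+\epsilon I)^{-1}$. By \eqref{eq:toep}, it is at least $\det\Sigma_m^\epsilon$. Since $\Sigma_m^\epsilon\preceq\Sigma_m$, the bound also covers $v\le m$, and \eqref{eq:det} follows.

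\subsection{Loss of the singular component}
That two-sided confinement acts like a mass term is a familiar idea for random surfaces \cite{BEF}. The next lemma is the version needed here. Its proof uses Helffer's reduction to one coordinate \cite{Helffer}.

\begin{lemma}\label{lem:up}
There is $C=C(r,\sigma)$ such that $\Var^n(a^TX)\le C|a|^2$ for all $n$ and all $a$ supported on the past.
\end{lemma}
\begin{IEEEproof}
Let $Q$ be the inverse covariance of the past. Let $h$ be smooth, convex and nondecreasing, and zero exactly on $(-\infty,r^2]$. Put $\Theta(z)=N\sum_{k\in J}h(|z_{W_k}|^2)$. It suffices to prove the bound, for large $N$, for the law with density proportional to $e^{-z^TQz/2-\Theta}$, and then let $N\to\infty$. In this proof $\E$ refers to that law.

Put $A_i=2N\sum_{k\in J:\,i\in W_k}h'(|z_{W_k}|^2)$. Then $\partial_i\Theta=z_iA_i$ and $\nabla^2\Theta\succeq\operatorname{diag}(A_i)$. Let $\mathcal L=\Delta-(Qz+\nabla\Theta)\cdot\nabla$. For smooth compactly supported $f$, Bochner's identity gives
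\begin{equation}\label{eq:boch}
\E(\mathcal Lf)^2=\E\big[\|\nabla^2f\|_{\rm F}^2+\nabla f^T(Q+\nabla^2\Theta)\nabla f\big]\ge\sum_i\E\big[(\partial_i^2f)^2+A_i(\partial_if)^2\big].
\end{equation}

Fix all coordinates except $t=z_i$, and write $\E_i$ for the conditional expectation. The conditional density is proportional to $e^{-Q_{ii}t^2/2+yt-\Theta}$ for some $y$, and $Q_{ii}\le\sigma^{-2}$. Since $\Theta$ and $A_i$ are even in $t$, we may assume $y\ge0$. Let $b=2+2r(1+\sigma^{-2})$ and $\gamma(t)=c\,e^{-(t-b)^2/2}$, with $c>0$ so small that $\gamma\le1$ and $|t|\gamma\le1/2$. Let $F=\partial_if$. Expanding $\E_i(F'+\gamma F)^2\ge0$ and integrating by parts, we find
\begin{align*}
\E_i[F'^2+A_iF^2]&\ge\E_i\big[F^2\big(\gamma'-\gamma Q_{ii}t+\gamma y-\gamma^2+A_i(1-t\gamma)\big)\big]\\
&\ge\E_i\big[F^2\big(\gamma\,(b-1-(1+Q_{ii})t)+A_i/2\big)\big].
\end{align*}
For $|t|\le2r$, the factor multiplying $F^2$ is at least $1/C:=\gamma(-2r)$. For $|t|>2r$, its first term is bounded below in terms of $r$ and $\sigma$, while $A_i/2\ge Nh'(4r^2)$. So the factor is at least $1/C$ everywhere once $N$ is large.

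By \eqref{eq:boch}, $\E|\nabla f|^2\le C\,\E(\mathcal Lf)^2$. Hence $\Cov(a^Tz,\mathcal Lf)^2=(\E\,a^T\nabla f)^2\le C|a|^2\,\E(\mathcal Lf)^2$. The functions $\mathcal Lf$ are dense among the centered square-integrable functions \cite{CFM}, and the lemma follows.
\end{IEEEproof}

Let $\xi$ be a unit white noise independent of $X$. The spectral density of $X+\xi$ has an integrable logarithm. By Kolmogorov's theorem \cite[Ch.~XII]{Doob}, its singular component $V$ is then the deterministic part of its Wold decomposition. In particular, each $V_i$ lies in the closed span of $\{X_j+\xi_j:j<0\}$.

So, for any $\theta>0$, there is a finitely supported $a$ on the negative integers with $|a|^2+\E(V_i-a^TX)^2<\theta$. By (F2) and Lemma \ref{lem:up}, $\E^nV_i^2\le2(1+C)\theta$ for large $n$. Thus
\begin{equation}\label{eq:kill}
\lim_{n\to\infty}\E^n|V_W|^2=0\quad\text{for each fixed }r .
\end{equation}

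To prove (b), let $r\to\infty$ with $g=g(r)$ arbitrary. Passing to a subsequence, assume that $t=r/g\to t_0\in[0,\infty]$. We must show that $\Pmd\to\Pb(|U_W|<t_0)$.

For any choice of $n(r)$, Lemma \ref{lem:limit} shows that each limit law of $X_W$ is that of $U_W$ plus an independent vector. By (F3), $\limsup\Pb^n(|X_W|<t)\le\Pb(|U_W|<t_0)$. Also $\beta\le\Pb(|U_W|<t)$. This gives the upper bound.

For the lower bound, use \eqref{eq:kill} to choose $n(r)$ with $\E^n|V_W|^2\to0$. Then $X_W$ converges in law to $U_W$. A miss occurs whenever $|X_W|^2<t^2(1-|X_{W_{-1}}|^2/r^2)$. Since $\E^n|X_{W_{-1}}|^2\le m$, the probability of this event tends to $\Pb(|U_W|<t_0)$.

\section{Proof of Theorem \ref{th:sam}}\label{app:sam}
In both parts $\nu_{\rm s}=0$, so $U=X$.

\subsection{Summable correlations}
Fix $n$ and $r$. For $t\in[0,\kappa]$, let $M(t)$ be the value of $\max_{-n\le i<m}|\E^nX_i|$ when $\kappa$ is replaced by $t$ in \eqref{eq:sam}. The function $M$ is continuous, and $M(0)=0$ by symmetry.

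Suppose that $M(t)\le1$. By (F2) and Markov's inequality, the hypothesis of Lemma \ref{lem:low} holds with $G=X$, $G'=t\one$, $\eta=1$ and $p=O(r^{-2})$, uniformly in $n$ and $t$. Let $Q$ be the inverse covariance of $X_{-n},\dots,X_{m-1}$. By \eqref{eq:ibp}, $\E^n[\chi_i(QX)_i]=\E^n\partial_i\chi_i$. By (F2), $\Var^n(QX)_i\le Q_{ii}\le\sigma^{-2}$. So \eqref{eq:chi} gives
\[
(1-p)\,|\E^n(QX)_i|\le(2+1/\sigma)\sqrt p .
\]
Since $X_i=\sum_j\rho_{i-j}(QX)_j$, we conclude that $M(t)\le C/r$, with $C$ independent of $n$ and $t$.

For large $r$, the function $M$ therefore takes no value in $(C/r,1]$. By continuity, $M(\kappa)\le C/r$. Lemma \ref{lem:limit} now shows that, for any $n(r)$, the $\Pb^n$-law of $X_W$ tends to $\mathcal N(0,\Sigma_m)$. Weak convergence to a law with a density is uniform over convex sets \cite{Rao}. Silence of the last window is a convex event for all $d$ and $g$, which proves (a).

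\subsection{Gauss--Markov mixtures with long memory}
We first represent $\rho$ as a Green function. Let $p_l(k)$ be the $l$-step transition probability of simple random walk on $\mathbb Z$. Expanding the Poisson kernel in powers of $\cos\omega$ gives
\[
\rho_k=\sum_{l\ge0}c_l\,p_l(k),\qquad c_l=\int\frac{1-\varrho^2}{1+\varrho^2}\Big(\frac{2\varrho}{1+\varrho^2}\Big)^l\Lambda(d\varrho).
\]
The sequence $c_l/c_0$ is bounded and log-convex, so it is a renewal sequence by Kaluza's theorem \cite{Kaluza}. The renewal process never terminates, because $\sum_lc_l=\sum_{k\in\mathbb Z}\rho_k=\infty$.

Observe simple random walk at the renewal epochs, and give it independent exponential holding times of mean $c_0$. The result is a symmetric transient walk in continuous time. If it starts at $i$, the total time $\ell_j$ that it spends at $j$ has mean $\rho_{i-j}$.

Let $Z=X+\kappa\one$ be independent of the walk. Eisenbaum's isomorphism theorem \cite{Eisenbaum}, \cite[Ch.~8]{MR} states that, for bounded measurable $F$ of finitely many coordinates,
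\[
\E\big[Z_i\,F\big((Z_j^2)_j\big)\big]=\kappa\,\E\,F\big((Z_j^2+2\ell_j)_j\big).
\]
The event $L_n$ is a decreasing event in the $Z_j^2$, and it fails if some past $Z_j^2$ is at least $r^2$. Taking for $F$ its indicator, we get
\begin{equation}\label{eq:eis}
0\le\E^nX_i+\kappa\le\kappa\,\Pb(2\ell_j<r^2\text{ for all }-n\le j<0).
\end{equation}
A nondegenerate symmetric walk visits infinitely many negative sites. Its first holding times at these sites are independent exponentials, so almost surely one of them exceeds $r^2/2$. The right side of \eqref{eq:eis} thus tends to $0$ as $n\to\infty$, which is the first claim.

Now let $r\to\infty$, with $d$ as in the theorem and $n(r)$ arbitrary. By \eqref{eq:eis}, all means lie in $[-\kappa,0]$. By (F2), the samples $X_i$ with $|i|<m$ are tight. The windows $W_0,\dots,W_{m-2}$ contain at most $m-1$ changed samples, so they are silent with probability tending to one. For the last window,
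\[
|(d+\kappa)\one+X_W|-r-\frac{s_m}{\sqrt m}\,(Y_{m-1}-z)\to0\quad\text{in probability}.
\]
Without conditioning, this gives $\beta\to\Phi(z)$. Under $\Pb^n$, Lemma \ref{lem:limit} shows that the miss probability is $\Phi(z-\E^nY_{m-1})+o(1)$. By \eqref{eq:eis}, $-\E^nY_{m-1}\le m\kappa/s_m$ for all $n$, and this value is approached when $n(r)$ grows fast enough. This proves \eqref{eq:samlim}.

\end{document}
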